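# Double, Then Halve: A Short Convergence Proof for Uncertainty-Aware Federated Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

FERA (Wang et al., 2026) is a protocol in which a server and its clients repeatedly relabel each other's questions in context. Its main theorem bounds the server's error when the clients are linear self-attention models with noisy labels. We give a short proof from a single concentration lemma, which we also prove. The lemma shows that a pass through the clients and the server is nearly the identity map. Such a pass at most doubles an error radius, and averaging with the clients' original labels halves it again. The printed theorem needs three corrections, and we show that none can be dropped. We obtain the corrected theorem at the original rate, for all rounds at once and for weights that vary across queries.

## 1 Introduction

In federated reasoning, clients help a server answer its queries without disclosing their data. Wang et al. (2026) justify their protocol, FERA, by a convergence theorem for linear regression. Their proof multiplies out one round, expands a product of two sample covariance matrices, and bounds four remainder terms. It quotes one concentration inequality for covariance matrices and another for sub-exponential vectors, and then unrolls a recursion. We ask:

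> Can the guarantee be derived from one estimate about a single prompt?

It can. The contributions of this paper are as follows.

- **One estimate.** We treat the label noise as an extra Gaussian coordinate. Lemma A.1 then applies to each client's prompt and to the server's prompt, and the noise needs no separate analysis. The only result we quote is the volume bound for nets of a sphere.
- **One induction.** We follow the parameter that labels the clients' prompts and show that it stays within a fixed distance of an explicit path. This replaces the four-term expansion and the unrolling (Appendix A.2).
- **A corrected statement.** The proof identifies an initialization error missing from the printed bound. It also covers weights that vary across queries, which the printed theorem allows but its induction does not handle (Section 4.2).

## 2 Related Work

The relevant work concerns either the *model* or the *method*. On the model side, Zhang et al. (2024) determined the prediction rule of trained linear self-attention (LSA). Wang et al. (2025) used that rule to write federated in-context learning with uniform weights as an affine recursion, and gave a contraction criterion. Wang et al. (2026) added weights and a finite-sample bound. Theirs is the only earlier proof of this bound that we know of. On the method side, our tools are standard. The lemma adapts the net argument for sample covariances (Vershynin, 2012), and adjoining the noise to the covariates is a familiar device in regression. Comparing a sample iteration with its population counterpart is the approach of Balakrishnan et al. (2017); see also Gupta et al. (2019). Our contribution is the choice of maps that lets one lemma and one induction do all the work.

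## 3 Preliminaries

We use the model of Wang et al. (2026), with one server and $L$ clients.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The matrix $\Lambda\succ0$ is $d\times d$, with smallest eigenvalue $\lambda_{\min}$ and condition number $\kappa$. The target $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le1$.

**Client-side data.** Client $i$ has questions $q_n^i\sim N(0,\Lambda)$ and answers $a_n^i=\theta^\top q_n^i+\sigma_i\xi_n^i$, for $n\in[N]$. Here $\xi_n^i\sim N(0,1)$ and $\sigma_i\ge0$.

**Server-side data.** The server has queries $q_m\sim N(0,\Lambda)$, for $m\in[M]$. All questions, queries and noise variables are independent.

**Client model.** Given a prompt $(q_j,a_j)_{j\le n}$, the LSA model of Zhang et al. (2024) answers a question $q$ with

$$
q^\top\Gamma^{-1}\frac1n\sum_{j=1}^n q_ja_j,\qquad \Gamma=\Big(1+\frac1T\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{T}I,
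$$

where $T$ is the prompt length in pretraining. We take this rule as the definition of the model.

**Sample sizes.** For $\delta\in(0,1)$, put

$$
\ell=\max\{1,\log(L/\delta)\},\qquad r=\sqrt{\frac{d\ell}{\min\{M,N\}}},\qquad \gamma=\|I-\Gamma^{-1}\Lambda\|.
$$

Thus $\ell=\log(L/\delta)$ whenever $\delta\le1/e$ or $L\ge3$. We assume

$$
\gamma\le r\le 1/40. \tag{1}
$$

The original proof (Wang et al., 2026, Appendix C.2) uses $\|\theta\|\le1$, $\gamma\le\sqrt{d\log(1/\delta)/M}$ and $10r+50r^2<1/4$. The last two conditions imply (1).

## 4 Convergence of Uncertainty-Aware Federated Reasoning

### 4.1 The Server–Client Iteration

In round $k$, each client relabels its own questions, using the server's answers as the prompt. It then answers the server's queries from its $N$ original and $N$ relabeled examples, and the server averages the replies:

$$
\begin{aligned}
\hat a_{k,n}^i&=(q_n^i)^\top\Gamma^{-1}\frac1M\sum_m q_ma_{k,m},\\
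a_{k+1,m}&=\sum_i w_m^i\,q_m^\top\Gamma^{-1}\frac1{2N}\sum_n q_n^i\big(a_n^i+\hat a_{k,n}^i\big).
\end{aligned}\tag{2}
$$

The weights satisfy $w_m^i\ge0$ and $\sum_iw_m^i=1$. We write $\sigma_w=\max_m\sum_iw_m^i\sigma_i$.

### 4.2 The Printed Statement

For round-independent weights and $a_{0,m}=0$, the theorem of Wang et al. (2026, Section 4.3) asserts that $a_{k,m}=\theta_k^\top q_m$ in every round and that, with probability at least $1-\delta$,

$$
\|\theta_k-\theta\|\le O\bigg(\sqrt{\frac{d\ell}{\min\{M,N\}}}+\sqrt{\frac{d\ell}{N}}+\sqrt{\frac{d\ell}{N}}\,\lambda_{\min}^{-1/2}\sum_iw_m^i\sigma_i\bigg). \tag{3}
$$

Read literally, this is false. Appendix B shows the need for each of the following changes.

1. Early rounds require the additional term $2^{-k}\|\theta\|$.
2. The hidden constant must be allowed to depend on $\kappa$.
3. If the weights vary with $m$, then so does the vector $\theta_k$, and noise passes between queries. We therefore write $\theta_{k,m}$ and take the maximum over the free index $m$ in (3). Nothing changes when all queries share their weights.

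### 4.3 Theoretical Analysis

**Theorem 4.1.** *Assume (1), fix round-independent weights $w_m^i$, and run (2) from $a_{0,m}=0$. There are vectors $\theta_{k,m}$ with the following properties.*

- *$a_{k,m}=\theta_{k,m}^\top q_m$ for all $k\ge0$ and $m\in[M]$. If the weights do not depend on $m$, neither does $\theta_{k,m}$.*
- *With probability at least $1-\delta$, simultaneously for all $k\ge0$ and $m\in[M]$,*

$$
\big\|\theta_{k,m}-(1-2^{-k})\theta\big\|\le\Delta:=720\sqrt{\frac{\kappa\, d\ell}{\min\{M,N\}}}+280\sqrt{\frac{d\ell}{N}}\,\lambda_{\min}^{-1/2}\sigma_w. \tag{4}
$$

The complete proof is in Appendix A. We note two consequences. First, on the same event,

$$
2^{-k}\|\theta\|-\Delta\;\le\;\|\theta_{k,m}-\theta\|\;\le\;2^{-k}\|\theta\|+\Delta. \tag{5}
$$

So (3), read as in items 2 and 3, holds with no extra term once $k\ge\log_2(1/r)$. By the lower bound, it can hold in an earlier round only if $2^{-k}\|\theta\|=O(\Delta)$, and then the upper bound proves it in that round too.

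Second, the weights enter only through $\sigma_w$. The bound therefore retains the original conclusion that it helps to give less weight to noisy clients.

Appendix C extends the result to weights chosen from the data in each round. That extension is not used in the proof of Theorem 4.1.

## 5 Conclusion

We derived the convergence guarantee for FERA from one concentration lemma and one induction. The argument applies because in-context prediction nearly reproduces a linear labeling rule, while half of every client prompt keeps its original labels. It also shows that the initialization error halves in each round, up to the statistical error $\Delta$. Like the original analysis, it concerns the LSA model only.

## References

S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1), 2017. arXiv:1408.2156.

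A. Gupta, H. Chen, J. Pi, and G. Tendolkar. Some limit properties of Markov chains induced by stochastic recursive algorithms. arXiv:1904.10778, 2019.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pp. 210–268. Cambridge University Press, 2012. arXiv:1011.3027.

R. Wang, Z. Wang, C. Huang, R. Wang, T. Yu, L. Yao, J. C. S. Lui, and D. Zhou. Federated in-context learning: Iterative refinement for improved answer quality. In *ICML*, 2025. arXiv:2506.07440.

R. Wang, C. Huang, Z. Wang, J. Wu, R. Wang, T. Yu, J. McAuley, L. Yao, and D. Zhou. FERA: Uncertainty-aware federated reasoning for large language models. In *COLM*, 2026. arXiv:2605.10082.

R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. *Journal of Machine Learning Research*, 25, 2024. arXiv:2306.09927.

## A Proof in Section 4

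### A.1 Preliminaries for the Proof

The unit sphere of $\mathbb R^p$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^p$ points (Vershynin, 2012, Lemma 5.2). Put

$$
\eta_n=4\sqrt{(10d+\ell)/n}\;\le\;14\sqrt{d\ell/n}.
$$

**Lemma A.1.** *Let $x_1,\dots,x_n$ be independent $N(0,I_p)$ vectors, where $p\le d+1$ and $\eta_n\le1$. Let $f_j:\mathbb R^d\to\mathbb R^p$ be fixed affine maps with $\|f_j(y)\|\le\alpha\|y\|+\tau$ for all $y$. With probability at least $1-\delta/(2L)$,*

$$
\Big\|\frac1n\sum_j(x_jx_j^\top-I)f_j(y)\Big\|\le\eta_n(\alpha\|y\|+\tau)\qquad\text{for all }y.
$$

*Proof.* The linear parts of the $f_j$ have norm at most $\alpha$, and the constant parts have norm at most $\tau$. So it suffices to show the following for matrices $B_j$ with at most $d$ columns and $\|B_j\|\le1$: the matrix $Z=\frac1n\sum_j(x_jx_j^\top-I)B_j$ satisfies $\mathbb P(\|Z\|>\eta_n)\le\delta/(4L)$.

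Fix unit vectors $u,v$. By polarization,

$$
W_j:=u^\top(x_jx_j^\top-I)B_jv=c_+(g_+^2-1)-c_-(g_-^2-1),
$$

where each of $g_\pm$ is standard normal and $c_\pm=\|u\pm B_jv\|^2/4$. For standard normal $g$ and $|s|\le1/4$, we have $\mathbb Ee^{s(g^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Since $c_++c_-\le1$, convexity gives $\mathbb Ee^{sW_j}\le e^{2s^2}$ as well. Markov's inequality, with $t=3\eta_n/4$ and $s=t/4$, yields

$$
\mathbb P(u^\top Zv>t)\le e^{-nt^2/8}\le e^{-10d-\ell}.
$$

Let $u,v$ range over $1/8$-nets of their spheres. There are at most $17^{3d}$ pairs, and some pair has $u^\top Zv\ge\frac34\|Z\|$. Hence $\mathbb P(\|Z\|>\eta_n)\le17^{3d}e^{-10d-\ell}\le\delta/(4L)$. ∎

### A.2 Proof of Theorem 4.1

Write $x=\Lambda^{-1/2}q$ for each question and query, and put $\beta=\Lambda^{1/2}\theta$ and $G=\Gamma^{-1}\Lambda$. The matrix $\Gamma$ commutes with $\Lambda$, and $\Gamma\succeq\Lambda$. Thus $q^\top\Gamma^{-1}q'=x^\top Gx'$ and $\|G\|\le1$, so

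$$
\|Gu-v\|\le\|u-v\|+\gamma\|v\|\qquad\text{for all }u,v. \tag{6}
$$

Set $\eta=\gamma+\eta_{\min\{M,N\}}$, $\rho=2\eta+\eta^2$ and $\nu=\eta_N\sigma_w$. By (1), $\eta\le15r\le3/8$ and $\rho\le36r\le0.9$.

**One round.** Define the affine maps

$$
C_i(y)=\frac1N\sum_nx_n^i\Big((x_n^i)^\top y+\frac{\sigma_i}2\xi_n^i\Big),\qquad
F_m(y)=\sum_iw_m^i\,GC_i(y),\qquad
F(y)=\frac GM\sum_mx_mx_m^\top F_m(y).
$$

Let $y_k=\frac12\big(\beta+\frac GM\sum_mx_ma_{k,m}\big)$. The two labels $a_n^i$ and $\hat a_{k,n}^i$ have mean $(x_n^i)^\top y_k+\sigma_i\xi_n^i/2$. Therefore (2) reads

$$
a_{k+1,m}=x_m^\top F_m(y_k),\qquad y_{k+1}=\tfrac12\big(\beta+F(y_k)\big),\qquad y_0=\tfrac12\beta. \tag{7}
$$

This proves the first claim, with $\theta_{0,m}=0$ and $\theta_{k+1,m}=\Lambda^{-1/2}F_m(y_k)$.

**Bound $F_m$ and $F$.** For client $i$, apply Lemma A.1 to the vectors $(x_n^i,\xi_n^i)\sim N(0,I_{d+1})$, with every map equal to $y\mapsto(y,\sigma_i/2)$. The first $d$ coordinates give $\|C_i(y)-y\|\le\eta_N(\|y\|+\sigma_i/2)$. Using (6) and averaging over clients,

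$$
\|F_m(y)-y\|\le\eta\|y\|+\nu/2. \tag{8}
$$

Condition on client data for which (8) holds, and apply the lemma to the vectors $x_m$ and the maps $F_m$. Together with (6), it shows that $F(y)$ is within $\eta\big((1+\eta)\|y\|+\nu/2\big)$ of $\frac1M\sum_mF_m(y)$. That average also satisfies (8). We have used the lemma $L+1\le2L$ times, so with probability at least $1-\delta$,

$$
\|F_m(y)-y\|,\ \|F(y)-y\|\;\le\;\rho\|y\|+\nu\qquad\text{for all }y\text{ and }m. \tag{9}
$$

**Double, then halve.** Let $R=(\rho\|\beta\|+\nu)/(1-\rho)$ and $\beta_k=(1-2^{-k})\beta$. We show by induction that $\|y_k-\beta_{k+1}\|\le R$, starting from $y_0=\beta_1$.

If this holds for $k$, then $\rho\|y_k\|+\nu\le\rho(\|\beta\|+R)+\nu=R$. By (9), both $F_m(y_k)$ and $F(y_k)$ lie within $2R$ of $\beta_{k+1}$. By (7),

$$
\|y_{k+1}-\beta_{k+2}\|=\tfrac12\|F(y_k)-\beta_{k+1}\|\le R,
$$

which completes the induction. The bound on $F_m(y_k)$ now gives

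$$
\big\|\Lambda^{1/2}\big(\theta_{k,m}-(1-2^{-k})\theta\big)\big\|\le2R\le20\Big(36r\|\beta\|+14\sqrt{d\ell/N}\,\sigma_w\Big)
$$

for all $k$ and $m$, the case $k=0$ being trivial. Multiplying by $\lambda_{\min}^{-1/2}$ and using $\lambda_{\min}^{-1/2}\|\beta\|\le\sqrt\kappa$ proves (4). ∎

## B Why the Corrections Are Needed

**Early rounds.** Take $\Lambda=I$ and $\|\theta\|=1$. Fix $k$, and let $M,N,T\to\infty$ subject to (1). By (5), the error tends to $2^{-k}$ on events of probability at least $1-\delta$. The right side of (3) tends to zero.

**Condition number.** Take $d=2$, $L=1$, $\sigma_1=0$, $\Lambda=\operatorname{diag}(\kappa,1)$ and $\theta=e_1$. Fix $M$, $N$ and any $k\ge1$. In the limit $T\to\infty$ we have $G=I$. By (7), the second coordinate of $\theta_k-\theta$ is then $\sqrt\kappa\,P_k$, where $P_k$ is a polynomial in the vectors $x$ that does not involve $\kappa$.

When all $x_m$ vanish, $P_k=\frac1{2N}\sum_n(x_n^1)_1(x_n^1)_2$. So $P_k$ is not the zero polynomial, and $P_k\ne0$ almost surely. The error therefore tends to infinity in probability as $\kappa\to\infty$, while the expression inside $O(\cdot)$ in (3) is unchanged. By continuity in $G$, the same holds for finite $T=T(\kappa)$ chosen large enough.

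**Weights that vary across queries.** Take $d=1$, $\Lambda=1$, $\theta=0$, $L=2$, $\sigma_1=0$ and $\sigma_2>0$. Give query 1 entirely to client 1, and the other $M-1\ge1$ queries entirely to client 2. Almost surely $a_{1,1}=0$, $q_1\ne0$ and $a_{1,2}\ne0$, so no common $\theta_1$ exists.

All slopes in (7) are almost surely positive. Hence, for $k\ge1$, the number $y_k$ is nonzero, has the sign of $C_2(0)$, and is proportional to $\sigma_2$. For $k\ge2$, the error $|\theta_{k,1}|$ therefore tends to infinity with $\sigma_2$, although $\sum_iw_1^i\sigma_i=0$. A query's own weights do not control its error.

## C Weights Chosen from the Data

In the implemented protocol, the weights come from uncertainty scores and may depend on both the round and the data. The induction of Appendix A.2 still applies.

**Proposition C.1.** *There is an absolute constant $c>0$ with the following property. If $\gamma\le r\le c$, then with probability at least $1-\delta$, bound (4) holds up to an absolute factor, simultaneously for all weight sequences $w_{k,m}^i$. Here $\sigma_w=\sup_{k,m}\sum_iw_{k,m}^i\sigma_i$.*

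*Proof.* Identity (7) and the induction allow $F_m$ and $F$ to change between rounds. It thus suffices to prove (9) for all weights at once, with $\rho=O(r)$ and $\nu=O(r_N\sigma_w)$, where $r_N=\sqrt{d\ell/N}$.

Let $S=\frac1M\sum_mx_mx_m^\top$ and $z_n^i=(x_n^i,\xi_n^i)$. Let $E_i$ be $G$ times the first $d$ rows of $\frac1N\sum_nz_n^i(z_n^i)^\top-I$, so that $GC_i(y)=Gy+E_i(y,\sigma_i/2)$. Apply Lemma A.1 with $y\mapsto(y,1)$ for each client and with $y\mapsto y$ for the server. By homogeneity, with probability at least $1-\delta$,

$$
\|E_i(y,t)\|\le\eta_N(\|y\|+|t|)\quad\text{for all }i,y,t,\qquad\|S-I\|\le\eta_M\le1.
$$

This gives (8) for all weights, and also $\|E_i\|^2\le2\eta_N^2$. To bound $F$, consider the seminorm

$$
\Psi(v)=\Big(\frac1M\sum_m\max_i\,(x_m^\top E_iv)^2\Big)^{1/2},\qquad v\in\mathbb R^{d+1}.
$$

We bound it on the unit sphere in two ways. First, Cauchy–Schwarz gives $\Psi(v)^2\le2\eta_N^2\operatorname{tr}S\le4d\eta_N^2$.

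Second, condition on client data satisfying the bounds on the $E_i$. Each $x_m^\top E_iv$ is then centered normal with variance at most $2\eta_N^2$. Bounding a maximum of exponentials by their sum gives

$$
\mathbb E\exp\big(M\Psi(v)^2/(8\eta_N^2)\big)\le(\sqrt2L)^M\le e^{2\ell M}.
$$

Thus $\Psi^2\le24\ell\eta_N^2$ on a $1/2$-net, except with probability at most $5^{d+1}e^{-\ell M}\le\delta$. The maximum of a seminorm on the sphere is at most twice its maximum on such a net. Since $\min\{d,\ell\}(10d+\ell)\le11d\ell$, the two bounds together give $\Psi(v)\le O(r_N)\|v\|$ for all $v$.

For any weights, put $h_m=\sum_iw_m^i\,x_m^\top E_i(y,\sigma_i/2)$. Then $F(y)=GSGy+\frac GM\sum_mx_mh_m$, and the root mean square of the $h_m$ is at most $\Psi(y,0)+\sigma_w\Psi(0,1)$. By Cauchy–Schwarz,

$$
\|F(y)-y\|\le(2\gamma+\eta_M)\|y\|+\|S\|^{1/2}\big(\Psi(y,0)+\sigma_w\Psi(0,1)\big)\le O(r)\|y\|+O(r_N)\sigma_w.
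$$

The total failure probability is at most $2\delta$. Replace $\delta$ by $\delta/2$, which at most doubles $\ell$, and choose $c$ small enough that $\rho\le1/2$. ∎
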